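# A SHORT PROOF OF THE $n^{k/4}$ THRESHOLD FOR TENSOR PCA BASED ON TRACE INVARIANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a unit vector $\boldsymbol v\in\mathbb R^n$ from $\mathbf T=\beta\boldsymbol v^{\otimes k}+\mathbf Z$, where $\mathbf Z$ is a Gaussian tensor of order $k\ge3$. The paper *A new framework for tensor PCA based on trace invariants* estimates $\boldsymbol v$ by the top eigenvector of a matrix obtained by contracting copies of $\mathbf T$ along a graph. Its main theorem says that perfect one-factorization graphs succeed at $\beta=O(n^{k/4})$. We prove this without counting faces: Hölder's inequality, applied across the colors of the graph, reduces the problem to a spiked square matrix of size $n^{k/2}$. The proof (i) covers every $k\ge 3$ and every perfect one-factorization graph, (ii) loses no logarithm, and (iii) gives explicit constants and an exponentially small failure probability. It also extends to tensors whose axes have different dimensions.

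## 1 INTRODUCTION

Finding one informative direction in a large noisy array is a basic task in data analysis. Its standard model is the tensor PCA of Richard & Montanari (2014):

$$\mathbf T=\beta\,\boldsymbol v^{\otimes k}+\mathbf Z. \tag{1}$$

Here $\boldsymbol v\in\mathbb R^n$ is an unknown unit vector, $\beta\ge0$, and the $n^k$ entries of $\mathbf Z$ are independent standard Gaussians.

Anonymous (n.d.), cited below as [A], attaches a spectral algorithm to each edge-colored graph. The graphs with two vertices give variants of earlier methods. The new algorithms come from perfect one-factorization graphs such as the tetrahedron, and Theorem 7 of [A] states that they recover $\boldsymbol v$ at $\beta=O(n^{k/4})$. This is the theorem we reprove.

**Related work** The proof in [A] uses the trace method. It maximizes a number of faces by sorting edges and faces into classes, and it needs a separate lemma for the terms that mix signal and noise. The count is written for complete graphs. Its last inequality is asserted only for $k>5$, which leaves out the tetrahedron. The framework is developed further in Ouerfelli et al. (2022). For other algorithms at the scale $n^{k/4}$ see Hopkins et al. (2015), and for low-degree lower bounds see Kunisky et al. (2024).

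General norm estimates offer another possible route. Bandeira et al. (2025) treat homogeneous square-free matrix chaoses, removing logarithms with tools from free probability. Xu et al. (2026) find sharp norms for graph matrices and for networks of independent Gaussian tensors. To use either here, one would first have to split the matrix according to its spikes and self-contractions, and then estimate every piece.

The idea closest to ours comes from random tensor theory. Keeping two colors of a Feynman graph, together with its propagators, gives a Feynman graph of a matrix model. Carrozza & Tanasa (2016) and Ferrari et al. (2019) bound the faces of a single graph by adding Euler's relations over pairs of colors. We apply this decomposition to the whole Wick sum, so that neither faces nor graphs need counting. Bounding a positive moment expansion by reading it in an auxiliary dimension is also a device of Xu et al. (2026).

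Our contribution is the comparison inequality of Lemma 2, which we have not seen elsewhere. It is combined with the remark that centering at the *spiked* mean removes the need to estimate mixed terms. The only outside inputs are the classical facts of Appendix A, and no result of [A] is used.

**Notations** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a real random variable $X$, put $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$ and $\sigma_p(X)=\|X-\mathbb EX\|_{L^p}$. Until Section 3.4,

$$\nu=n^{k/4},\qquad N=\lceil\nu^2\rceil,\qquad\text{so that}\quad n\le\nu^2\le N\le2\nu^2 .$$

## 2 GENERAL FRAMEWORK FOR COMPARING TENSORS WITH MATRICES

### 2.1 Which matrix carries the signal?

A *colored graph* $\mathcal G$ of degree $d$ has $d$ vertices and, for each color $c\in\{1,\dots,k\}$, a perfect matching of edges of color $c$. Parallel edges are allowed. It is a *perfect one-factorization graph* if any two colors form a single cycle through all $d$ vertices.

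Place a copy of $\mathbf T$ on each vertex, with its $c$-th index on the edge of color $c$. Multiplying the copies and summing one index per edge gives the trace invariant $I_{\mathcal G}(\mathbf T)$. If an edge $e$ is cut and its two halves carry free indices, we get an $n\times n$ matrix $\boldsymbol M=\boldsymbol M_{\mathcal G,e}(\mathbf T)$, which need not be symmetric. After renaming the colors, $e$ has color 1.

> **Recovery algorithm** (Algorithm 2 of [A]).
> Form $\boldsymbol M_{\mathcal G,e}(\mathbf T)$ and return its dominant unit eigenvector $\boldsymbol w$, found by power iteration.

The mean of this matrix already has the right eigenvector.

**Lemma 1.** *$\mathbb E\boldsymbol M=\mu\boldsymbol I_n+\lambda\boldsymbol v\boldsymbol v^\top$ for some $\mu\ge0$ and $\lambda\ge\beta^d$.*

We never need upper bounds on $\mu$ or $\lambda$.

### 2.2 Where does $n^{k/4}$ come from?

For $\boldsymbol x\in\mathbb R^n$, let $\bar{\boldsymbol x}=(|x_1|,\dots,|x_n|,0,\dots,0)\in\mathbb R^N$. Let $\boldsymbol Y$ be an $N\times N$ matrix of independent standard Gaussians, and set

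$$\boldsymbol W=\beta\,\bar{\boldsymbol v}\bar{\boldsymbol v}^\top+\boldsymbol Y,\qquad \boldsymbol P=(\boldsymbol W\boldsymbol W^\top)^{d/2}.$$

Thus $\boldsymbol W$ is model (1) with order 2 and dimension $N$.

**Lemma 2.** *Let $\mathcal G$ be a perfect one-factorization graph. For all unit vectors $\boldsymbol x,\boldsymbol y\in\mathbb R^n$ and all even $p\ge2$,*

$$\sigma_p(\boldsymbol x^\top\boldsymbol M\boldsymbol y)\le\sigma_p(\bar{\boldsymbol x}^\top\boldsymbol P\bar{\boldsymbol y})^{2/k}\,\sigma_p(\operatorname{Tr}\boldsymbol P)^{1-2/k},\qquad \sigma_p(I_{\mathcal G}(\mathbf T))\le\sigma_p(\operatorname{Tr}\boldsymbol P). \tag{2}$$

The spike of $\boldsymbol W$ dominates its noise once $\beta$ is a large multiple of $\sqrt N\approx n^{k/4}$. Lemma 2 transfers this matrix threshold to the tensor.

### 2.3 Algorithmic threshold for a perfect one-factorization graph

**Theorem 3.** *Let $k\ge3$ and $n\ge2$. Let $\mathcal G$ be a perfect one-factorization graph of degree $d$ and $e$ any of its edges. Suppose that*

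$$\beta\ge3000\,d^{3/2}\,n^{k/4}.$$

*With probability at least $1-\exp(-2n)$, the matrix $\boldsymbol M_{\mathcal G,e}(\mathbf T)$ has a simple positive eigenvalue that exceeds the moduli of all the others, and its unit eigenvector $\boldsymbol w$ satisfies*

$$\sqrt{1-\langle\boldsymbol w,\boldsymbol v\rangle^2}\le 700\,d\,\frac{n^{k/4}}{\beta}.$$

In particular, power iteration converges from almost every starting vector, and $|\langle\boldsymbol w,\boldsymbol v\rangle|>0.98$. Up to the arbitrary sign of an eigenvector, this exceeds the correlation $0.9$ required in [A]. We have not optimized the constants. With other absolute constants, the theorem also holds for $\boldsymbol M^\top\boldsymbol M$, which [A] considers when $\boldsymbol M$ is not symmetric.

## 3 SOME APPLICATIONS OF THE COMPARISON

### 3.1 The tetrahedron and larger complete graphs

For $k=3$, the complete graph on four vertices gives

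$$M_{ij}=\sum_{l,a,a',b,b'}T_{iab}\,T_{ja'b'}\,T_{la'b}\,T_{lab'}.$$

Theorem 3 applies with $d=4$.

The proof uses only the color pairs $\{1,2\},\{2,3\},\dots,\{k,1\}$. For every odd $k$, the complete graph on $k+1$ vertices has a coloring in which these pairs form Hamiltonian cycles (Dinitz et al. (2005)). A complete-graph algorithm therefore exists for every odd $k$, without appeal to the perfect one-factorization conjecture.

### 3.2 The melon graph

The melon has two vertices joined by $k$ edges. It is a perfect one-factorization graph, so Theorem 3 contains the recovery threshold in Theorem 5 of [A]. For the melon, [A] also states this threshold for symmetrized noise. That case follows as well.

**Corollary 4.** *For the melon, Theorem 3 remains true when $\mathbf T$ is replaced by its average over all permutations of the axes.*

### 3.3 Detecting the spike

**Corollary 5.** *Under the hypotheses of Theorem 3, declare a spike when the observed invariant exceeds $\mathbb EI_{\mathcal G}(\mathbf Z)+\beta^d/2$. Both error probabilities are at most $(24\,d\,n^{k/4}/\beta)^2$.*

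### 3.4 Handling axes of different dimensions

Let $\mathbf T=\beta\,\boldsymbol v_1\otimes\dots\otimes\boldsymbol v_k+\mathbf Z$, with unit vectors $\boldsymbol v_c\in\mathbb R^{n_c}$ and all $n_c\ge2$.

**Theorem 6.** *If $e$ has color $j$, then Theorem 3 holds for the recovery of $\boldsymbol v_j$, with probability at least $1-\exp(-2n_j)$ and with $n^{k/4}$ replaced by*

$$\nu=\max\Big\{(n_1\cdots n_k)^{1/4},\ \max_c\sqrt{n_c}\Big\}.$$

Theorem 8 of [A] gives this threshold for the melon and the longest axis. For the tetrahedron, [A] observes it numerically.

## 4 CONCLUSION

Any two colors of a perfect one-factorization graph describe a power of a Wishart matrix, and Hölder's inequality assembles these descriptions into a bound for the tensor. This explains the threshold $n^{k/4}$ as that of matrix PCA in dimension $n^{k/2}$. Symmetrized noise mixes the colors. It lies outside model (1), and we have treated it only for the melon.

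## REFERENCES

[A] Anonymous. A new framework for tensor PCA based on trace invariants. Manuscript under double-blind review, n.d.

A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. In *STOC*, 2025. arXiv:2412.18468.

F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numer. Math.*, 2:137–141, 1960.

S. Carrozza and A. Tanasa. $O(N)$ random tensor models. *Lett. Math. Phys.*, 106:1531–1559, 2016.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

J. H. Dinitz, P. Dukes, and D. R. Stinson. Sequentially perfect and uniform one-factorizations of the complete graph. *Electron. J. Combin.*, 12:R1, 2005.

F. Ferrari, V. Rivasseau, and G. Valette. A new large $N$ expansion for general matrix–tensor models. *Commun. Math. Phys.*, 370:403–448, 2019.

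S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. arXiv:1507.03269, 2015.

D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

M. Ouerfelli, M. Tamaazousti, and V. Rivasseau. Random tensor theory for tensor decomposition. In *AAAI*, 2022.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

E. Richard and A. Montanari. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Xu, S. Fu, Y. Qiao, and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266, 2026.

## A USEFUL THEOREMS

- **Wick's formula.** The expectation of a product of jointly Gaussian variables is a sum over the partial pairings of the factors. In each term, a pair contributes its covariance and an unpaired factor contributes its mean.

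- **Gaussian gradient inequality** (Pisier (1986)). If $\boldsymbol g$ is a standard Gaussian vector, $f$ is polynomial or Lipschitz, and $p\ge2$, then
$$\sigma_p(f(\boldsymbol g))\le2\sqrt p\;\big\|\,\|\nabla f(\boldsymbol g)\|\,\big\|_{L^p}. \tag{3}$$

- **Norm of a Gaussian matrix** (Davidson & Szarek (2001)). We have $\mathbb E\|\boldsymbol Y\|\le2\sqrt N$. The operator norm is 1-Lipschitz, so (3) gives, for $q\ge2$,
$$\big\|\,\|\boldsymbol Y\|\,\big\|_{L^q}\le2\sqrt N+2\sqrt q. \tag{4}$$

- **Nets** (Vershynin (2018), Sections 4.2 and 4.4). There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\boldsymbol D\|\le2\max_{\boldsymbol x,\boldsymbol y\in\mathcal N}|\boldsymbol x^\top\boldsymbol D\boldsymbol y|$ for every real $n\times n$ matrix $\boldsymbol D$.

- **Eigenvalue perturbation** (Bauer & Fike (1960)). If $\boldsymbol A$ is real symmetric and $\boldsymbol D$ is arbitrary, every eigenvalue of $\boldsymbol A+\boldsymbol D$ lies within $\|\boldsymbol D\|$ of an eigenvalue of $\boldsymbol A$.

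## B GAUSSIAN MOMENTS

The formulas of this section hold for every colored graph, in every order $k\ge2$ and every dimension.

Let $X=\boldsymbol x^\top\boldsymbol M\boldsymbol y$. Then $X^p$ is the contraction of $p$ disjoint copies of the cut graph, each with $\boldsymbol x$ and $\boldsymbol y$ attached to the two halves of $e$. Wick's formula writes $\mathbb EX^p$ as a sum over the partial pairings $\pi$ of the $pd$ vertices. A pair, or *propagator*, identifies the indices of its two vertices color by color. Each of the $s(\pi)$ unpaired vertices is replaced by $\beta\boldsymbol v^{\otimes k}$.

Both rules factor over the colors, so the indices can be summed one color at a time. The edges of color $c$ and the propagators form disjoint alternating cycles and paths.

- A cycle contributes $n$. Let $F_c(\pi)$ be the number of cycles. It depends only on $\pi$ and on the edges of color $c$.
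- A path contributes the scalar product of the vectors at its ends. For $c\ne1$ this is $\langle\boldsymbol v,\boldsymbol v\rangle=1$. For $c=1$ each end carries $\boldsymbol x$, $\boldsymbol y$ or $\boldsymbol v$. Let $\omega(\pi)$ be the product of these scalar products.

Therefore

$$\mathbb EX^p=\sum_\pi\beta^{s(\pi)}\,\omega(\pi)\,n^{F_1(\pi)+\dots+F_k(\pi)}. \tag{5}$$

Call a copy *isolated* in $\pi$ if no propagator joins it to another copy. Isolated copies factor out of the summand. Hence, for $J\subseteq\{1,\dots,p\}$, the terms of (5) in which all copies in $J$ are isolated add up to $(\mathbb EX)^{|J|}\,\mathbb EX^{p-|J|}$. Multiply by $(-1)^{|J|}$ and sum over $J$. Inclusion–exclusion gives

$$\mathbb E(X-\mathbb EX)^p=\sum_{\pi\in\Pi}\beta^{s(\pi)}\,\omega(\pi)\,n^{F_1(\pi)+\dots+F_k(\pi)}, \tag{6}$$

where $\Pi$ is the set of partial pairings with no isolated copy. This standard cancellation also appears, for pure noise, in Lemma 10 of [A]. The important point is that **$\Pi$ depends only on $p$ and $d$.**

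For $X=I_{\mathcal G}(\mathbf T)$, the same formulas hold with no edge cut and $\omega=1$.

## C PROOFS

**Proof of Lemma 1** Take $p=1$ in (5). The vectors $\boldsymbol x$ and $\boldsymbol y$ end either the same path or two different paths, so $\omega(\pi)$ is $\langle\boldsymbol x,\boldsymbol y\rangle$ or $\langle\boldsymbol x,\boldsymbol v\rangle\langle\boldsymbol v,\boldsymbol y\rangle$. Each $\pi$ thus contributes to $\mathbb E\boldsymbol M$ a nonnegative multiple of $\boldsymbol I_n$ or of $\boldsymbol v\boldsymbol v^\top$. The empty pairing contributes $\beta^d\boldsymbol v\boldsymbol v^\top$. ∎

**Proof of Lemma 2** Let $\bar\omega(\pi)$ be $\omega(\pi)$ with $\boldsymbol x,\boldsymbol y,\boldsymbol v$ replaced by $\bar{\boldsymbol x},\bar{\boldsymbol y},\bar{\boldsymbol v}$. The triangle and Cauchy–Schwarz inequalities give $|\omega|\le\bar\omega\le1$. Read colors modulo $k$ and set

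$$a_c(\pi)=\beta^{s(\pi)}N^{F_c(\pi)+F_{c+1}(\pi)}\times\begin{cases}\bar\omega(\pi)&\text{if }c\in\{1,k\},\\ 1&\text{otherwise.}\end{cases}$$

Keep only the colors $c$ and $c+1$ of $\mathcal G$, and place $\boldsymbol W$ on each vertex. If color 1 is present, let it be the row index and attach $\bar{\boldsymbol x},\bar{\boldsymbol y}$ to the halves of $e$. By hypothesis the two colors form one cycle of length $d$. For $c\in\{1,k\}$ this cycle is cut at $e$, and its contraction is $\bar{\boldsymbol x}^\top\boldsymbol P\bar{\boldsymbol y}$. Otherwise it is uncut, and its contraction is $\operatorname{Tr}\boldsymbol P$. Formula (6), in order 2 and dimension $N$, therefore reads

$$\sum_{\pi\in\Pi}a_c(\pi)=\begin{cases}\sigma_p(\bar{\boldsymbol x}^\top\boldsymbol P\bar{\boldsymbol y})^p&\text{if }c\in\{1,k\},\\ \sigma_p(\operatorname{Tr}\boldsymbol P)^p&\text{otherwise.}\end{cases}$$

Each color lies in exactly two of the $k$ pairs $\{c,c+1\}$. Since $N^{2/k}\ge n$ and $\bar\omega^{2/k}\ge|\omega|$,

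$$\prod_{c=1}^ka_c^{1/k}=\beta^s\,\bar\omega^{2/k}\,N^{\frac2k(F_1+\dots+F_k)}\ \ge\ \beta^s\,|\omega|\,n^{F_1+\dots+F_k}.$$

By (6) and Hölder's inequality,

$$\sigma_p(\boldsymbol x^\top\boldsymbol M\boldsymbol y)^p\le\sum_{\pi\in\Pi}\prod_{c=1}^ka_c(\pi)^{1/k}\le\prod_{c=1}^k\Big(\sum_{\pi\in\Pi}a_c(\pi)\Big)^{1/k}.$$

This is the first inequality in (2). If no edge is cut, all $k$ sums equal $\sigma_p(\operatorname{Tr}\boldsymbol P)^p$, which gives the second. ∎

**Proof of Theorem 3**

*Step 1: the matrix model.* The derivative of $\boldsymbol P$ in a direction $\boldsymbol H$ is a sum of $d$ products. Each has one factor $\boldsymbol H$ or $\boldsymbol H^\top$ and $d-1$ factors $\boldsymbol W$ or $\boldsymbol W^\top$, so the derivative has Frobenius norm at most $d\|\boldsymbol W\|^{d-1}\|\boldsymbol H\|_F$. The gradients of $\bar{\boldsymbol x}^\top\boldsymbol P\bar{\boldsymbol y}$ and $\operatorname{Tr}\boldsymbol P$ thus have Euclidean norms at most $d\|\boldsymbol W\|^{d-1}$ and $\sqrt N\,d\|\boldsymbol W\|^{d-1}$.

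Let $2\le p\le2n$. By (4) and the hypothesis on $\beta$,

$$\big\|\,\|\boldsymbol W\|\,\big\|_{L^{p(d-1)}}\le\beta+2\sqrt N+2\sqrt{2nd}\le\beta+6\sqrt d\,\nu\le(1+1/d)\beta .$$

As $(1+1/d)^{d-1}\le3$, inequality (3) yields

$$\sigma_p(\bar{\boldsymbol x}^\top\boldsymbol P\bar{\boldsymbol y})\le6d\sqrt p\,\beta^{d-1},\qquad\sigma_p(\operatorname{Tr}\boldsymbol P)\le6d\sqrt{pN}\,\beta^{d-1}. \tag{7}$$

*Step 2: the operator norm.* Insert (7) into (2) with $p=2n$. Since $N^{1/k}\ge\sqrt n$,

$$\sigma_{2n}(\boldsymbol x^\top\boldsymbol M\boldsymbol y)\le6d\sqrt{2n}\,N^{\frac12-\frac1k}\beta^{d-1}\le6d\sqrt{2N}\,\beta^{d-1}\le12\,d\nu\beta^{d-1}. \tag{8}$$

Let $\boldsymbol D=\boldsymbol M-\mathbb E\boldsymbol M$. By Markov's inequality, $|\boldsymbol x^\top\boldsymbol D\boldsymbol y|$ exceeds $300\,d\nu\beta^{d-1}$ with probability at most $25^{-2n}$. Take a union bound over $\boldsymbol x,\boldsymbol y\in\mathcal N$, and recall that $\lambda\ge\beta^d$. Outside an event of probability at most $(9/25)^{2n}\le\exp(-2n)$,

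$$\|\boldsymbol D\|\le600\,d\nu\beta^{d-1}\le\varepsilon\lambda,\qquad\text{where }\varepsilon=\frac{600\,d\nu}{\beta}<\frac17 .$$

*Step 3: the eigenvector.* By Lemma 1 and Bauer–Fike, for $0\le t\le1$ the spectrum of $\mathbb E\boldsymbol M+t\boldsymbol D$ lies in the two disjoint discs of radius $\varepsilon\lambda$ centered at $\mu$ and $\mu+\lambda$. By continuity in $t$, the second disc contains exactly one eigenvalue $\theta$ of $\boldsymbol M$, counted with multiplicity. It is real, since nonreal eigenvalues come in conjugate pairs. It is dominant, since $\theta\ge\mu+(1-\varepsilon)\lambda$ while the others have modulus at most $\mu+\varepsilon\lambda$.

Projecting $\boldsymbol M\boldsymbol w=\theta\boldsymbol w$ onto the orthogonal complement of $\boldsymbol v$ gives $(\theta-\mu)\boldsymbol w^\perp=(\boldsymbol D\boldsymbol w)^\perp$. Hence

$$\sqrt{1-\langle\boldsymbol w,\boldsymbol v\rangle^2}=\|\boldsymbol w^\perp\|\le\frac{\varepsilon}{1-\varepsilon}\le\frac{700\,d\nu}\beta .\qquad ∎$$

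This completes the proof of the main theorem. The remaining arguments concern its variants.

**The matrix $\boldsymbol M^\top\boldsymbol M$** Put $\lambda'=2\mu\lambda+\lambda^2$. On the event of Step 2, $\boldsymbol M^\top\boldsymbol M=\mu^2\boldsymbol I_n+\lambda'\boldsymbol v\boldsymbol v^\top+\boldsymbol D'$ with $\|\boldsymbol D'\|\le2(\mu+\lambda)\varepsilon\lambda+\varepsilon^2\lambda^2\le3\varepsilon\lambda'$. Step 3 applies with $3\varepsilon<1/2$ in place of $\varepsilon$. ∎

**Proof of Corollary 4** The average $\mathbf S$ is the orthogonal projection of $\mathbf T$ onto the symmetric tensors. So $\mathbf T-\mathbf S$ is centered and independent of $\mathbf S$. The melon matrix is quadratic, which gives $\boldsymbol M(\mathbf S)-\mathbb E\boldsymbol M(\mathbf S)=\mathbb E[\boldsymbol D\mid\mathbf S]$. By Jensen's inequality, (8) holds for $\boldsymbol M(\mathbf S)$.

The melon matrix of the symmetrized noise is positive semidefinite, and its law is invariant under orthogonal conjugation. Hence $\mathbb E\boldsymbol M(\mathbf S)=\mu'\boldsymbol I_n+\beta^2\boldsymbol v\boldsymbol v^\top$ with $\mu'\ge0$. The rest of Step 2 and Step 3 apply unchanged. ∎

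**Proof of Corollary 5** In (5) with $p=1$ and no cut edge, all terms are nonnegative. The complete pairings add up to $\mathbb EI_{\mathcal G}(\mathbf Z)$ and the empty pairing gives $\beta^d$. So $\mathbb EI_{\mathcal G}(\mathbf T)\ge\mathbb EI_{\mathcal G}(\mathbf Z)+\beta^d$.

By (2) and (7), $\sigma_2(I_{\mathcal G}(\mathbf T))\le12\,d\nu\beta^{d-1}$. The same bound holds for $\mathbf Z$, because the estimates of Step 1 remain valid with $\boldsymbol Y$ in place of $\boldsymbol W$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 6** Rename the colors so that $j=1$. Put $n=n_1$, $\boldsymbol v=\boldsymbol v_1$ and $N=\lceil\nu^2\rceil$, so that again $n\le\nu^2\le N\le2\nu^2$. Formulas (5) and (6) hold with $\prod_cn_c^{F_c}$ in place of $n^{F_1+\dots+F_k}$, and Lemma 1 follows as before.

The numbers $\log_Nn_c$ are at most 1 and their sum is at most 2. Increase them to numbers $\alpha_c\le1$ whose sum is exactly 2. Divide a circle of length 2 into half-open arcs of lengths $\alpha_1,\dots,\alpha_k$. The ends of a uniformly random diameter lie in two different arcs. Let $q_{bc}$ be the probability that these are the unordered pair $\{b,c\}$. The weights $q_{bc}$ have total 1, and those containing a given color $c$ have total $\alpha_c$.

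Repeat the proof of Lemma 2 with all pairs of colors. That is, set $a_{bc}=\beta^sN^{F_b+F_c}$, multiplied by $\bar\omega$ when $1\in\{b,c\}$. Then

$$\prod_{\{b,c\}}a_{bc}^{\,q_{bc}}=\beta^s\,\bar\omega^{\alpha_1}\prod_cN^{\alpha_cF_c}\ge\beta^s|\omega|\prod_cn_c^{F_c}.$$

Hölder's inequality with weights $q_{bc}$ gives the first inequality in (2), with $\alpha_1$ in place of $2/k$. Since $N^{\alpha_1/2}\ge\sqrt n$, the final bound in (8) still holds. The rest of the proof of Theorem 3 is unchanged. ∎
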